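\documentclass[a4paper,twoside,11pt,notitlepage]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Cov}{Cov}

\title{On the shape of the secrecy function of unimodular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which functions occur as secrecy functions of unimodular lattices. For Construction A lattices of binary self-dual codes we give a complete asymptotic answer. The logarithm of the secrecy function, divided by the dimension $n$, is a concave nondecreasing function, of slope at most one, of the logarithm of an explicit theta quotient. When $8\mid n$, every such function occurs up to an error $O(n^{-2/3})$. For general even unimodular lattices we prove the existence half of the corresponding statement. We also construct even unimodular lattices of minimal norm proportional to $n$ whose secrecy functions are constant on a prescribed compact interval, up to an exponentially small relative error. The same construction shows that the conjecture of Belfiore and Sol\'e is equivalent to its restriction to even lattices of large minimal norm. The general conjecture remains open.
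\end{abstract}
\maketitle

\section{Introduction}

The secrecy function of a unimodular lattice $\Lambda$ of dimension $n$ is
\[
\Xi_{\Lambda}(y)=\frac{\Theta_{\Z^n}(y)}{\Theta_{\Lambda}(y)},
\qquad\text{where}\qquad
\Theta_{\Lambda}(y)=\sum_{x\in\Lambda}e^{-\pi y\|x\|^2},\quad y>0 .
\]
Its supremum, the secrecy gain, was proposed by Belfiore and Oggier \cite{BO} as a figure of merit for Gaussian wiretap coding. The parameter $y$ is determined by the noise level of the eavesdropper. Poisson summation gives $\Xi_\Lambda(y)=\Xi_\Lambda(1/y)$, and Belfiore and Sol\'e \cite{BS} conjectured that the supremum is $\Xi_\Lambda(1)$.

Ernvall-Hyt\"onen \cite{EH} reduced the conjecture for a given lattice to the minimisation of a polynomial on $[0,\frac14]$, and so proved it for the known extremal even lattices. Further cases are treated in \cite{LO,PS}, and lattices built from codes are studied in \cite{BLY,BL}. Bollauf and Lin \cite{BL} conjectured that $\Xi_\Lambda\geq1$. Kominers proved this in dimensions up to $32$ \cite{K1} and for Construction A lattices of binary self-dual codes \cite{K2}. Shi, Dai and Sol\'e \cite{SDS} proved it for extremal lattices.

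Behind this work is the wish to describe the function $\Xi_\Lambda$ by the single number $\Xi_\Lambda(1)$. To see how far that is possible, we ask which functions $\Xi_\Lambda$ can be. Let $\HH$ be the set of concave nondecreasing functions $h\colon[0,\infty)\to[0,\infty)$ with $h(x)\leq x$, and put
\[
s(y)=\log\Theta_{\Z}(y),\qquad \sigma(y)=\log\frac{\Theta_{\Z}(y)}{\Theta_{\Z}(2y)} .
\]
Both functions decrease to $0$ as $y\to\infty$, with $s(1)\approx0.0829$ and $\sigma(1)\approx0.0792$. Write $A(C)$ for the Construction A lattice of a binary code $C$. The main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following statements hold.
\begin{enumerate}
\item[(i)] For every binary self-dual code $C$ of length $n$ there is an $h\in\HH$ with
\[
\log\Xi_{A(C)}(y)=n\,h(\sigma(y))\qquad\text{for all }y\geq1 .
\]
\item[(ii)] Conversely, for every $h\in\HH$ and every positive multiple $n$ of $8$ there is a doubly even self-dual code $C$ of length $n$ with
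\[
\bigl|\log\Xi_{A(C)}(y)-n\,h(\sigma(y))\bigr|\leq c\,n^{1/3}\qquad\text{for all }y\geq1 .
\]
\item[(iii)] For every $h\in\HH$ and every positive multiple $n$ of $8$ there is an even unimodular lattice $\Lambda$ of dimension $n$ with
\[
\bigl|\log\Xi_{\Lambda}(y)-n\,h(s(y))\bigr|\leq c\,n^{1/3}\qquad\text{for all }y\geq1 .
\]
\end{enumerate}
\end{theorem}

In part (i), the inequality $h\geq0$ is the inequality of \cite{K2}. The monotonicity of $h$ gives the Belfiore--Sol\'e conjecture for these lattices. It was verified in \cite{BL} for individual codes and on average over codes. Concavity is a further restriction, and part (ii) says that asymptotically there is no other. Part (iii) runs from $h=0$, the shape of $\Z^n$, to $h(x)=x$, the shape of the Siegel--Weil average used by Oggier, Sol\'e and Belfiore \cite{OSB}. Two consequences show what the value at $y=1$ does and does not determine.

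\begin{corollary}\label{bounds}
Let $C$ be a binary self-dual code of length $n$, and let $\chi=\Xi_{A(C)}(1)$. Then
\[
\chi^{\sigma(y)/\sigma(1)}\leq\Xi_{A(C)}(y)\leq\min\bigl(\chi,e^{n\sigma(y)}\bigr)\qquad\text{for all }y\geq1 .
\]
If $8\mid n$, then for every number $\chi\in[1,e^{n\sigma(1)}]$ each of the two bounding functions is within a factor $e^{cn^{1/3}}$ of the secrecy function of such a lattice.
\end{corollary}

\begin{corollary}\label{ranking}
Let $1\leq y_1<\dots<y_r$, and prescribe an ordering of $\{1,\dots,k\}$ for each $y_i$. There is a $\delta>0$ such that every sufficiently large dimension $n$ divisible by $8$ contains even unimodular lattices $\Lambda_1,\dots,\Lambda_k$ whose secrecy functions come in the prescribed order at each $y_i$. Consecutive values differ by a factor of at least $e^{\delta n}$.
\end{corollary}

The construction behind part (iii) can also be started from any given unimodular lattice. This is done in Section \ref{any}. It gives lattices of large minimal norm whose secrecy functions are exponentially flat around $y=1$, and it reduces the Belfiore--Sol\'e conjecture to even lattices of large minimal norm. We prove neither that conjecture in general nor a converse of (iii).

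\section{Preliminaries and Lemmas}

We refer to \cite{CS} for standard facts on lattices and codes. The norm of a vector is its squared length. For a lattice $M\subset\mathbb{R}^n$ of covolume $d$, Poisson summation reads
\begin{equation}\label{poisson}
\Theta_{M^*}(y)=d\,y^{-n/2}\,\Theta_M(1/y).
\end{equation}
The secrecy function is multiplicative under orthogonal sums.

\begin{definition}
For a linear code $C\subset\F_2^n$, put
\[
A(C)=\{x/\sqrt2: x\in\Z^n,\ x\bmod2\in C\},\qquad W_C(t)=\sum_{u\in C}t^{\wt(u)} .
\]
\end{definition}

If $C$ is self-dual, then $A(C)$ is unimodular. If $C$ is doubly even, meaning that all its weights are divisible by $4$, then $A(C)$ is even. We have
\begin{equation}\label{constrA}
\Theta_{A(C)}(y)=\Theta_{\Z}(2y)^n\,W_C(t),\qquad
t=t(y)=\frac{\Theta_{\Z}(y/2)}{\Theta_{\Z}(2y)}-1 .
\end{equation}
The code $\{00,11\}$ gives a lattice isometric to $\Z^2$. Hence
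\begin{equation}\label{sigma}
\sigma(y)=\tfrac12\log(1+t^2),\qquad \log\Xi_{A(C)}(y)=n\sigma(y)-\log W_C(t).
\end{equation}

We use two inequalities of Regev and Stephens-Davidowitz \cite[Sections 4 and 5]{RS}. The first is their monotonicity theorem for the relative Gaussian mass of a coset, summed over the cosets of $M$ in $L$.

\begin{lemma}[\cite{RS}]\label{rs}
Let $L$ be a lattice, and let $M$ and $M'$ be sublattices of finite index.
\begin{enumerate}
\item[(a)] The quotient $\Theta_L(y)/\Theta_M(y)$ is nonincreasing in $y$.
\item[(b)] For all $y>0$ we have $\Theta_M(y)\Theta_{M'}(y)\leq\Theta_{M\cap M'}(y)\Theta_L(y)$.
\end{enumerate}
\end{lemma}

By \eqref{poisson}, the quotient in (a) tends to $[L:M]$ as $y\to0$, so it always lies between $1$ and $[L:M]$. It also follows from (a), \eqref{poisson} and analyticity that $t(y)$ is a decreasing bijection from $[1,\infty)$ onto $(0,t_0]$, where $t_0=\sqrt2-1$.

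We now turn to the lemmas needed for part (i). For a linear code $C$ and a coordinate $i$, write
\[
W_{i,0}(t)=\sum_{u\in C,\ u_i=0}t^{\wt(u)},\qquad
W_{i,1}(t)=\sum_{u\in C,\ u_i=1}t^{\wt(u)-1},\qquad
g_i=\frac{W_{i,1}}{W_{i,0}} .
\]
The next lemma is the inequality of Moore and Shannon \cite{MS}, carried over from relay networks to codes. Its ingredients are classical: the expansion of Fortuin and Kasteleyn \cite{FK}, which for codes is due to Greene \cite{Gr}, and the covariance argument of Esary and Proschan \cite{EP}. We also need the FKG inequality \cite{FKG}. It states that if a probability measure $P$ on the subsets of a finite set satisfies $P(S\cup T)P(S\cap T)\geq P(S)P(T)$, then any two nondecreasing functions have nonnegative covariance.

\begin{lemma}\label{moore}
For every binary linear code and every coordinate $i$,
\[
t(1-t)\,g_i'(t)\geq g_i(t)\bigl(1-g_i(t)\bigr)\qquad(0<t<1).
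\]
Moreover, on $(0,1)$ the function $g_i$ is identically $0$, identically $1$, or takes all its values in $(0,1)$.
\end{lemma}

\begin{proof}
Let $J=\{1,\dots,n\}\setminus\{i\}$. For $S\subset J$, let $C_S$ be the subcode of words supported in $S$. Let $\mathcal{A}$ be the family of those $S\subset J$ for which some codeword $u$ with $u_i=1$ is supported in $S\cup\{i\}$. This family is closed under taking supersets. If $S\in\mathcal{A}$, the words $u$ in question form a coset of $C_S$.

For $T\subset J$ we have $t^{|T|}=\sum_{T\subset S\subset J}t^{|S|}(1-t)^{n-1-|S|}$. With $v=t/(1-t)$ this gives
\[
W_{i,0}=(1-t)^{n-1}\sum_{S\subset J}v^{|S|}|C_S|,\qquad
W_{i,1}=(1-t)^{n-1}\sum_{S\in\mathcal{A}}v^{|S|}|C_S| .
\]
Thus $g_i=P(\mathcal{A})$, where $P(S)$ is proportional to $v^{|S|}|C_S|$. Every $S$ has positive probability and $\mathcal{A}$ does not depend on $t$, which proves the last assertion.

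Since $C_{S\cap T}=C_S\cap C_T$ and $C_{S\cup T}\supset C_S+C_T$, the FKG inequality applies to $P$. The functions $1_{\mathcal{A}}(S)$ and $|S|-1_{\mathcal{A}}(S)$ are both nondecreasing. Therefore
\[
t(1-t)\frac{dg_i}{dt}=v\frac{dg_i}{dv}=\Cov(1_{\mathcal{A}},|S|)\geq\Cov(1_{\mathcal{A}},1_{\mathcal{A}})=g_i(1-g_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{selfdual}
If $C$ is self-dual, then for every $i$ the function $g_i(t)/t$ is positive and nondecreasing on $(0,t_0]$, and it equals $1$ at $t_0$.
\end{lemma}

\begin{proof}
For $f\colon\F_2\to\mathbb{R}$ put $\hat f(b)=(f(0)+(-1)^bf(1))/\sqrt2$. Since $C=C^\perp$, Poisson summation on $\F_2^n$ gives
\[
\sum_{u\in C}\prod_jf_j(u_j)=\sum_{u\in C}\prod_j\hat f_j(u_j).
\]
Take $(f_j(0),f_j(1))=(1,t_0)$ for $j\neq i$, and $(f_i(0),f_i(1))=(-t_0,1)$. Then $\hat f_j=f_j$ for $j\ne i$, and $\hat f_i=-f_i$, so the sum vanishes. The sum equals $W_{i,1}(t_0)-t_0W_{i,0}(t_0)$, whence $g_i(t_0)=t_0$.

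By Lemma \ref{moore}, we now have $0<g_i<1$ on $(0,1)$, and the function
\[
\log\frac{g_i}{1-g_i}-\log\frac{t}{1-t}
\]
is nondecreasing. It vanishes at $t_0$, so $g_i(t)\leq t$ for $t\leq t_0$. For these $t$, Lemma \ref{moore} gives $tg_i'/g_i\geq(1-g_i)/(1-t)\geq1$. This says that $g_i/t$ is nondecreasing.
\end{proof}

The remaining lemmas are used for the constructions. They compare two unimodular lattices through their intersection.

\begin{lemma}\label{sandwich}
Let $K$ and $N$ be unimodular lattices in $\mathbb{R}^n$ such that $M=K\cap N$ has finite index $d$ in $K$. Put $R(y)=d\,\Theta_M(y)/\Theta_K(y)$. Then $R$ is nondecreasing, $1\leq R\leq d$, and
\[
R(y)\leq\frac{d\,\Theta_N(y)}{\Theta_K(y)}\leq R(y)\,R(1/y)\qquad(y>0).
\]
\end{lemma}

\begin{proof}
The properties of $R$ follow from Lemma \ref{rs}(a) and the remark after it. The left inequality holds because $M\subset N$. Both $K$ and $N$ are integral and contain $M$, so they are sublattices of $M^*$. Lemma \ref{rs}(b) gives $\Theta_K\Theta_N\leq\Theta_M\Theta_{M^*}$. By \eqref{poisson}, applied to $M$ and to $K$, we have $\Theta_{M^*}(y)/\Theta_K(y)=R(1/y)$. This proves the right inequality.
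\end{proof}

The following lemma is the main tool. It produces a lattice that imitates one lattice near $y=1$ and a much sparser one for large $y$.

\begin{lemma}\label{cut}
Let $K$ be a unimodular lattice and $K_0$ a sublattice of finite index. Let $\mathcal{N}$ be a finite nonempty family of unimodular lattices $N\supset K_0$ with $[K:K\cap N]=d$. Suppose that every $x\in K\setminus K_0$ lies in at most a proportion $(1+\eta)/d$ of them, where $\eta\geq0$. Given $1\leq Y\leq Y'$, put
\[
\alpha=\eta+\frac{d\,\Theta_{K_0}(Y)}{\Theta_K(Y)},\qquad
\beta=\frac{(1+\eta)\,\Theta_K(Y')}{d\,\Theta_{K_0}(Y')} .
\]
Then some $N\in\mathcal{N}$ satisfies
\begin{alignat}{2}
1&\leq d\,\Theta_N(y)/\Theta_K(y)\leq(1+2\alpha)^2 &\qquad&\text{for all }y\in[1/Y,Y],\label{inner}\\
1&\leq\Theta_N(y)/\Theta_{K_0}(y)\leq(1+2\alpha)(1+2\beta) &&\text{for all }y\geq Y'.\label{outer}
\end{alignat}
\end{lemma}

\begin{proof}
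For $N\in\mathcal{N}$, let $M$ and $R$ be as in Lemma \ref{sandwich}. The average of $\Theta_M(y)$ over $\mathcal{N}$ is at most $\Theta_{K_0}(y)+(1+\eta)\Theta_K(y)/d$. Hence the nonnegative quantities
\[
X=R(Y)-1,\qquad X'=\frac{\Theta_M(Y')}{\Theta_{K_0}(Y')}-1
\]
have averages at most $\alpha$ and $\beta$. Choose $N$ with $X/\alpha+X'/\beta\leq2$, so that $X\leq2\alpha$ and $X'\leq2\beta$.

Since $R$ is nondecreasing, $1\leq R\leq1+2\alpha$ on $(0,Y]$. Lemma \ref{sandwich} now gives \eqref{inner}. For $y\geq Y'$, the same lemma gives
\[
\Theta_N(y)\leq R(1/y)\,\Theta_M(y)\leq(1+2\alpha)\,\Theta_M(y),
\]
and Lemma \ref{rs}(a) gives $\Theta_M(y)\leq(1+2\beta)\Theta_{K_0}(y)$. Together with $K_0\subset N$, this proves \eqref{outer}.
\end{proof}

Suitable families come from Kneser's neighbours \cite{Kn} and from their analogue for codes.

\begin{lemma}\label{families}
A family $\mathcal{N}$ as in Lemma \ref{cut} exists in each of the following cases.
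\begin{enumerate}
\item[(a)] The lattice $K$ is even unimodular of dimension $n$, $d=p$ is an odd prime, $K_0=pK$, and $\eta=p^{2-n/2}$. The members of $\mathcal{N}$ can be taken to be even.
\item[(b)] We have $K=A(C_0)$ for a doubly even self-dual code $C_0$ of length $n$, $K_0=A(\{\mathbf 0,\mathbf 1\})$, $d=2^\ell$ with $0\leq\ell\leq n/2-1$, and $\eta=0$. The members of $\mathcal{N}$ can be taken of the form $A(C)$ with $C$ doubly even and self-dual.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every isotropic line in $K/pK$ is generated by a vector $v\in K$ with $v\cdot v\equiv0\pmod{2p^2}$. Put $M=\{x\in K:x\cdot v\equiv0\pmod p\}$. Then $N=M+\Z v/p$ is even and unimodular, and $N\cap K=M$; see \cite[Section 3.1]{CL}. We take one such $N$ for each isotropic line.

Write $n=2k$. The quadratic space $K/pK$ is split, since its determinant is $1$ and $k$ is even. The number of isotropic lines is therefore
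\[
c_n=\frac{p^{n-1}-1}{p-1}+p^{k-1}\geq p^{n-2}.
\]
Let $x\in K\setminus pK$. The number of isotropic lines orthogonal to $x$ is $(p^{n-2}-1)/(p-1)$ if $x$ is anisotropic modulo $p$. If $x$ is isotropic, it is
\[
1+pc_{n-2}=\frac{p^{n-2}-1}{p-1}+p^{k-1}.
\]
Both numbers are at most $c_n/p+p^{k-1}\leq(1+p^{2-k})\,c_n/p$.

(b) The all-ones word $\mathbf 1$ lies in $C_0$. Let $D\subset C_0$ be a subcode of codimension $\ell$ containing $\mathbf 1$. All words of $D^\perp$ have even weight, and $\wt(u)/2\bmod2$ defines a nondegenerate quadratic form on the $2\ell$-dimensional space $D^\perp/D$. The subspace $C_0/D$ is totally singular of dimension $\ell$, so it has a totally singular complement. The preimage of such a complement is a doubly even self-dual code $C$ with $C\cap C_0=D$. We take one such $A(C)$ for each $D$. A word of $C_0\setminus\{\mathbf 0,\mathbf 1\}$ lies in a proportion
\[
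\frac{2^{n/2-1-\ell}-1}{2^{n/2-1}-1}\leq2^{-\ell}
\]
of the subcodes $D$.
\end{proof}

In case (a), the lattice $K_0$ has very little mass. Nonzero vectors of $K$ have norm at least $1$, so for $y\geq1$,
\begin{equation}\label{floor}
1\leq\Theta_{pK}(y)=\Theta_K(p^2y)\leq1+e^{-\pi(p^2-1)}\,\Theta_K(y).
\end{equation}

\section{Proof of the main theorem}

We begin with the simplest members of $\HH$, the functions $\min(x,a)$. For these the error is bounded. We set $s(\infty)=\sigma(\infty)=0$. All implied constants in this section are absolute, and $F\asymp G$ means that $F/G$ lies between two positive absolute constants.

\begin{theorem}\label{warmup}
Let $8\mid n$ and $1\leq Y\leq\infty$. There are an even unimodular lattice $N$ of dimension $n$ and a doubly even self-dual code $C$ of length $n$ such that, for all $y\geq1$,
\[
\log\Xi_N(y)=n\min\bigl(s(y),s(Y)\bigr)+O(1),\qquad
\log\Xi_{A(C)}(y)=n\min\bigl(\sigma(y),\sigma(Y)\bigr)+O(1).
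\]
\end{theorem}

\begin{proof}
Let $C_0$ be spanned by $(1,0,1,0,\dots,1,0)$ and by the words of $\{00,11\}^{n/2}$ whose weight is divisible by $4$. This code is doubly even and self-dual. The lattice $K=A(C_0)$ meets $A(\{00,11\}^{n/2})\cong\Z^n$ in a sublattice of index $2$. Hence Lemma \ref{sandwich} gives
\[
\tfrac12\,e^{ns(y)}\leq\Theta_K(y)\leq2\,e^{ns(y)}\qquad(y>0).
\]
If $Y=\infty$, take $N=K$ and $C=C_0$. From now on let $Y<\infty$.

We first construct $N$. If $\Theta_K(Y)<6$, then $ns(Y)=O(1)$, and we again take $N=K$. Otherwise, Bertrand's postulate gives a prime $p\geq3$ with $\Theta_K(Y)/2\leq p\leq\Theta_K(Y)$. By \eqref{floor}, $1\leq\Theta_{pK}(y)\leq2$ for $y\geq Y$. Apply Lemma \ref{cut} to the family of Lemma \ref{families}(a), with $Y'=Y$. Here $\eta\leq1$, $\alpha\leq3$ and $\beta\leq4$. For $1\leq y\leq Y$, inequality \eqref{inner} gives
\[
\Xi_N(y)\asymp p\asymp e^{ns(Y)} .
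\]
For $y\geq Y$, inequality \eqref{outer} gives $\Theta_N(y)\asymp1$, that is, $\Xi_N(y)\asymp e^{ns(y)}$.

Next we construct $C$. Let $K_0=A(\{\mathbf 0,\mathbf 1\})$. By \eqref{constrA},
\[
\Theta_{K_0}(y)=\Theta_{\Z}(2y)^n(1+t^n)\asymp\Theta_{\Z}(2y)^n\qquad(y\geq1).
\]
Let $d$ be the largest power of $2$ not exceeding $\Theta_K(Y)/\Theta_{K_0}(Y)$. Then $d\asymp e^{n\sigma(Y)}$ and $1\leq d\leq[K:K_0]=2^{n/2-1}$. Apply Lemma \ref{cut} to the family of Lemma \ref{families}(b), with $Y'=Y$. Here $\alpha\leq1$ and $\beta\leq2$. We obtain $\Xi_{A(C)}(y)\asymp d$ for $1\leq y\leq Y$, and $\Xi_{A(C)}(y)\asymp e^{n\sigma(y)}$ for $y\geq Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By \eqref{sigma}, we have $\log\Xi_{A(C)}=nh(\sigma)$, where
\[
h(\sigma)=\sigma-\frac1n\log W_C(t),\qquad\sigma=\tfrac12\log(1+t^2),\qquad0\leq t\leq t_0 .
\]
This function is continuous on $[0,\sigma(1)]$, and $h(0)=0$. Counting weights one coordinate at a time, we find
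\[
\frac{tW_C'(t)}{W_C(t)}=\sum_{i=1}^n\frac{tW_{i,1}}{W_{i,0}+tW_{i,1}}=\sum_{i=1}^n\frac{tg_i}{1+tg_i}.
\]
Also $t\,d\sigma/dt=t^2/(1+t^2)$. Writing $\rho_i=g_i/t$, we get
\[
h'(\sigma)=1-\frac1n\sum_{i=1}^n\frac{\rho_i(1+t^2)}{1+\rho_it^2}
=\frac1n\sum_{i=1}^n\frac{1-\rho_i}{1+\rho_it^2}.
\]
By Lemma \ref{selfdual}, each $\rho_i$ is nondecreasing in $t$ and takes values in $(0,1]$. Hence each term of the last sum is nonincreasing and lies in $[0,1]$. So $h$ is concave and nondecreasing, with slope at most $1$. Extended by a constant beyond $\sigma(1)$, it belongs to $\HH$.

(iii) Let $k=\lceil n^{1/3}\rceil$ and $b=s(1)<1$. The right derivative $h'$ is nonincreasing with values in $[0,1]$. Divide $[0,b]$ at the multiples of $b/k$, and at those of the points $\inf\{x:h'(x)\leq j/k\}$, $1\leq j<k$, which lie in $[0,b]$. This gives points $0=a_0<\dots<a_r=b$ with $r\leq2k$. Each piece has length at most $1/k$, and $h'$ varies by at most $1/k$ in its interior. The piecewise linear function $\tilde h$ that interpolates $h$ at these points therefore satisfies $|h-\tilde h|\leq1/k^2$ on $[0,b]$.

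Let $1\geq m_1\geq\dots\geq m_r\geq0$ be the slopes of $\tilde h$. Put $m_0=1$, $m_{r+1}=0$ and $w_i=m_i-m_{i+1}$. Then
\[
\tilde h(x)=\sum_{i=0}^rw_i\min(x,a_i)\quad(0\leq x\leq b),\qquad w_i\geq0,\qquad\sum_{i=0}^rw_i=1 .
\]
Rounding the partial sums of the numbers $w_in$ down to multiples of $8$, we obtain nonnegative multiples $n_i$ of $8$ with $\sum n_i=n$ and $|n_i-w_in|\leq8$. Each $a_i$ equals $s(Y_i)$ for some $Y_i\in[1,\infty]$. Let $\Lambda$ be the orthogonal sum of the lattices given by Theorem \ref{warmup} for the pairs $(n_i,Y_i)$ with $n_i>0$. Then, for $y\geq1$,
\[
\log\Xi_\Lambda(y)=\sum_{i=0}^rn_i\min\bigl(s(y),a_i\bigr)+O(k)=nh(s(y))+O\Bigl(k+\frac n{k^2}\Bigr),
\]
and the error is $O(n^{1/3})$.

(ii) Repeat the proof of (iii) with $\sigma$ in place of $s$, and take the direct sum of the codes given by Theorem \ref{warmup}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bounds}]
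Put $a=\frac1n\log\chi$. Every $h\in\HH$ with $h(\sigma(1))=a$ satisfies
\[
\frac{ax}{\sigma(1)}\leq h(x)\leq\min(x,a)\qquad(0\leq x\leq\sigma(1)).
\]
With part (i), this gives the inequalities. If $0\leq a\leq\sigma(1)$, both bounding functions belong to $\HH$, so part (ii) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ranking}]
Choose polynomials $P_1,\dots,P_k$ vanishing at $0$ such that $P_j(s(y_i))$ is the position of $j$ in the ordering prescribed at $y_i$. For small fixed $\varepsilon>0$, the functions $\frac12(x-x^2)+\varepsilon P_j(x)$ are concave on $[0,s(1)]$, with slopes in $(0,1)$. Extended by constants, they belong to $\HH$. Part (iii) now gives the claim with $\delta=\varepsilon/2$.
\end{proof}

\section{Starting from any given unimodular lattice}\label{any}

Adding orthogonal copies of $\Z$ does not change the secrecy function. Every secrecy function of a unimodular lattice is therefore that of an odd unimodular lattice of dimension divisible by $8$. The next theorem copies its powers, up to a constant factor, onto even lattices without short vectors.

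\begin{theorem}\label{copy}
Let $\Lambda$ be an odd unimodular lattice of dimension $m$ divisible by $8$. Let $Y>1$ and $1<D<\Theta_\Lambda(Y)$. There is a $\delta>0$ with the following property. For every sufficiently large integer $j$ there are an even unimodular lattice $N$ of dimension $n=jm$ and minimal norm at least $\delta n$, and a number $d\in[2D^j,4D^j]$, such that
\[
\left|\frac{\Xi_N(y)}{d\,\Xi_\Lambda(y)^j}-1\right|\leq e^{-\delta n}\qquad\text{for all }y\in[1/Y,Y].
\]
\end{theorem}

\begin{proof}
Call a quantity \emph{small} if it is at most $e^{-\gamma n}$ in absolute value for all large $j$, where $\gamma>0$ depends only on $\Lambda$, $Y$ and $D$.

The orthogonal sum $\Lambda^j$ is odd and its dimension is divisible by $8$. Hence there is an even unimodular lattice $K$ whose intersection with $\Lambda^j$ is the sublattice of vectors of even norm, which has index $2$ (see \cite[Chapter 2]{CL}). Put
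\[
\varphi(y)=\frac1{\Theta_\Lambda(y)}\sum_{x\in\Lambda}(-1)^{\|x\|^2}e^{-\pi y\|x\|^2}.
\]
This function is continuous, and $|\varphi|<1$ because $\Lambda$ has vectors of both parities. The even sublattice of $\Lambda^j$ has theta series $\frac12(1+\varphi^j)\Theta_\Lambda^j$. By Lemma \ref{sandwich},
\begin{equation}\label{even}
1\leq\frac{2\,\Theta_K(y)}{\Theta_\Lambda(y)^j}\leq\bigl(1+\varphi(y)^j\bigr)\bigl(1+\varphi(1/y)^j\bigr)\leq4\qquad(y>0).
\end{equation}
In particular, $2\Theta_K/\Theta_\Lambda^j-1$ is small, uniformly on $[1/Y,Y]$.

Fix $Y'>Y$ with $\Theta_\Lambda(Y')<D$, and choose a prime $p\in[D^j,2D^j]$. By \eqref{floor} and \eqref{even}, $\Theta_{pK}(y)-1$ is small, uniformly for $y\geq1$. Apply Lemma \ref{cut} to the family of Lemma \ref{families}(a). For large $j$, inequality \eqref{even} gives
\[
\alpha\leq p^{-2}+8\left(\frac{D}{\Theta_\Lambda(Y)}\right)^{j},\qquad
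\beta\leq4\left(\frac{\Theta_\Lambda(Y')}{D}\right)^{j},
\]
so $\alpha$ and $\beta$ are small. By \eqref{inner} and \eqref{even}, the resulting even unimodular lattice $N$ has $2p\,\Theta_N/\Theta_\Lambda^j-1$ small, uniformly on $[1/Y,Y]$. This is the required estimate, with $d=2p$.

Finally, \eqref{outer} shows that $\Theta_N(Y')-1\leq e^{-\gamma n}$ for some $\gamma>0$. If $\mu$ is the minimal norm of $N$, then $e^{-\pi Y'\mu}\leq\Theta_N(Y')-1$. Hence $\mu\geq\gamma n/(\pi Y')$.
\end{proof}

The choice $\Lambda=\Z^8$ and $D=e^{8a}$ gives the following.

\begin{corollary}\label{flat}
Let $Y>1$ and $0<a<s(Y)$. There is a $\delta>0$ such that every sufficiently large dimension $n$ divisible by $8$ contains an even unimodular lattice $N$ of minimal norm at least $\delta n$, with $\Xi_N(1)\geq e^{an}$ and
\[
\left|\frac{\Xi_N(y)}{\Xi_N(1)}-1\right|\leq e^{-\delta n}\qquad\text{for all }y\in[1/Y,Y].
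\]
\end{corollary}

No unimodular lattice has secrecy gain above $e^{ns(1)}$. So for $Y$ close to $1$ and $a$ close to $s(Y)$, these lattices have a nearly optimal gain exponent. Even for them, the Belfiore--Sol\'e conjecture can hold near $y=1$ only by an exponentially small relative margin.

\begin{corollary}\label{reduction}
Let $\mu(n)$ be any function with $\mu(n)/n\to0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The Belfiore--Sol\'e conjecture holds for all unimodular lattices.
\item[(b)] It holds for all even unimodular lattices of sufficiently large dimension $n$ and minimal norm at least $\mu(n)$.
\item[(c)] The lattices $N$ in {\rm(b)} satisfy $\sup_y\Xi_N(y)\leq e^{o(n)}\,\Xi_N(1)$, uniformly as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Suppose that (a) fails, so that $\Xi_\Lambda(Y)=\kappa\,\Xi_\Lambda(1)$ for some $\Lambda$, some $Y>1$ and some $\kappa>1$. We may assume that $\Lambda$ is odd, of dimension $m$ divisible by $8$. For large $n=jm$, Theorem \ref{copy} gives an even unimodular lattice $N$ of minimal norm at least $\delta n\geq\mu(n)$ with $\Xi_N(Y)\geq\frac12\kappa^{n/m}\,\Xi_N(1)$. So (c) fails.
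\end{proof}

We do not know whether every unimodular lattice satisfies $\log\Xi_\Lambda(y)=nh(s(y))$ on $[1,\infty)$ for some $h\in\HH$. If so, Theorem \ref{main}(iii) would describe all secrecy functions of unimodular lattices asymptotically. The conjecture of Belfiore and Sol\'e and that of Bollauf and Lin would both follow.

\begin{thebibliography}{99}

\bibitem{BO} J.-C. Belfiore and F. Oggier, \emph{Secrecy gain: a wiretap lattice code design}, Proc. International Symposium on Information Theory and its Applications, 2010.

\bibitem{BS} J.-C. Belfiore and P. Sol\'e, \emph{Unimodular lattices for the Gaussian wiretap channel}, Proc. IEEE Information Theory Workshop, 2010; arXiv:1007.0449.

\bibitem{BL} M. F. Bollauf and H.-Y. Lin, \emph{On the maximum flatness factor over unimodular lattices}, arXiv:2403.16932.

\bibitem{BLY} M. F. Bollauf, H.-Y. Lin and \O. Ytrehus, \emph{The secrecy gain of formally unimodular lattices on the Gaussian wiretap channel}, arXiv:2111.01439.

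\bibitem{CL} G. Chenevier and J. Lannes, \emph{Automorphic Forms and Even Unimodular Lattices}, Springer, 2019.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, third edition, Springer, 1999.

\bibitem{EH} A.-M. Ernvall-Hyt\"onen, \emph{On a conjecture by Belfiore and Sol\'e on some lattices}, IEEE Trans. Inform. Theory \textbf{58} (2012), 5950--5955.

\bibitem{EP} J. D. Esary and F. Proschan, \emph{Coherent structures of non-identical components}, Technometrics \textbf{5} (1963), 191--209.

\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn, \emph{On the random-cluster model. I}, Physica \textbf{57} (1972), 536--564.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, \emph{Correlation inequalities on some partially ordered sets}, Comm. Math. Phys. \textbf{22} (1971), 89--103.

\bibitem{Gr} C. Greene, \emph{Weight enumeration and the geometry of linear codes}, Stud. Appl. Math. \textbf{55} (1976), 119--128.

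\bibitem{Kn} M. Kneser, \emph{Klassenzahlen definiter quadratischer Formen}, Arch. Math. \textbf{8} (1957), 241--250.

\bibitem{K1} S. D. Kominers, \emph{A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank $32$}, arXiv:2606.01347.

\bibitem{K2} S. D. Kominers, \emph{Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes}, arXiv:2606.03482.

\bibitem{LO} F. Lin and F. Oggier, \emph{A classification of unimodular lattice wiretap codes in small dimensions}, arXiv:1201.3688.

\bibitem{MS} E. F. Moore and C. E. Shannon, \emph{Reliable circuits using less reliable relays}, J. Franklin Inst. \textbf{262} (1956), 191--208 and 281--297.

\bibitem{OSB} F. Oggier, P. Sol\'e and J.-C. Belfiore, \emph{Lattice codes for the wiretap Gaussian channel: construction and analysis}, arXiv:1103.4086.

\bibitem{PS} J. Pinchak and B. A. Sethuraman, \emph{The Belfiore--Sol\'e conjecture and a certain technique for verifying it for a given lattice}, Proc. Information Theory and Applications Workshop, 2014.

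\bibitem{RS} O. Regev and N. Stephens-Davidowitz, \emph{An inequality for Gaussians on lattices}, SIAM J. Discrete Math. \textbf{31} (2017), 749--757.

\bibitem{SDS} M. Shi, X. Dai and P. Sol\'e, \emph{Gaussian mass inequalities for lattices}, arXiv:2611.19749.

\end{thebibliography}

\end{document}
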